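# The Approximation Threshold of the Egalitarian Monroe Rule under Single-Crossing Preferences Is Two

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the Monroe rule under structured preferences. For single-crossing rankings, the maximum Borda misrepresentation can be approximated within a factor of 2 in polynomial time, and achieving any constant factor below 2 is NP-hard. For approval preferences given by intersecting intervals of voters and alternatives, winner determination is NP-hard, but maximizing the number of voters who approve their representative admits a polynomial-time approximation scheme. Finally, both the approval variant and the egalitarian Borda variant are W[1]-hard in the number of alternatives whose deletion makes the profile single-peaked and single-crossing. These results answer questions of Skowron, Yu, Faliszewski, and Elkind and of Chen, Hatschka, and Simola.

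## 1 Introduction

The Monroe rule [14] elects $k$ alternatives and divides the voters evenly among them, so that the voters are misrepresented as little as possible. Its utilitarian variant, Monroe-MW$^{+}$, minimizes the total misrepresentation. Its egalitarian variant, Monroe-MW$^{\max}$, minimizes that of the worst-off voter. For arbitrary rankings, neither admits a constant-factor approximation unless P = NP [16]. It is therefore natural to ask how much can be gained from structure, such as single-peaked (SP) or single-crossing (SC) preferences.

Betzler et al. [2] solve the egalitarian variant in polynomial time for SP rankings, and both variants for SP approval preferences. Skowron et al. [17] prove that the utilitarian variant is NP-hard for SC rankings. They solve the egalitarian variant for SC rankings in which every alternative is some voter's first choice, and leave the general SC case open. This case is also recorded as open in [6, 9]. Chen, Hatschka, and Simola [6] give a polynomial-time algorithm for SC approval preferences, where every alternative is approved by an interval of voters. This does not settle the case of rankings, because the voters who rank an alternative highly need not form an interval. They also give XP algorithms for profiles that become SP or SC once $t$ alternatives are deleted, and ask whether fixed-parameter (FPT) algorithms exist.

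SP and SC approval preferences have a common generalization, the voter-candidate interval (VCI) domain [11]. Thiele rules, including approval-based Chamberlin–Courant, were recently shown to be computable in polynomial time for SC approval preferences [1, 13] and on the whole VCI domain [1].

**Our contributions.** Our main result, in Section 3, determines the approximability of Monroe-MW$^{\max}$ with Borda misrepresentation for SC rankings. Filling the gaps between the voters who rank an alternative highly at most doubles its rank, so the algorithm of Chen et al. yields a 2-approximation. We prove that no smaller constant factor is possible unless P = NP. This holds even if the voters lie on a line, the alternatives lie in the plane, and voters rank by distance. If the alternatives also lie on the line, the profile is SP and the problem is polynomial.

In Section 4, we show that the Monroe rule is NP-hard on the VCI domain, in contrast to Thiele rules. We complement this with a polynomial-time approximation scheme (PTAS) for the number of voters who approve their representative. In Section 5, we show that none of the XP algorithms of Chen et al. can be made FPT unless FPT = W[1]. Table 1 summarizes the results.

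| Structure | Approval, MW$^{+}$ and MW$^{\max}$ | Linear (Borda), MW$^{\max}$ |
|---|---|---|
| SP | P [2] | P [2] |
| SC | P [6] | **2-approximable** (T1), **NP-hard within $2-\varepsilon$** (T2) |
| VCI | **NP-hard** (T3), **PTAS for the number of happy voters** (T4) | not applicable |
| $t$-alternatives SP | XP [6], **W[1]-hard** (T5) | XP [6], **W[1]-hard** (T5) |
| $t$-alternatives SC | XP [6], **W[1]-hard** (T5) | **NP-hard for $t=0$** (T2) |

*Table 1: Complexity of the Monroe rule. Bold entries are proved in the indicated theorems.*

## 2 Preliminaries

We write $[s]=\{1,\dots,s\}$ and compare vectors coordinatewise. For parameterized complexity and the Exponential Time Hypothesis (ETH), see [8].

**Profiles and structured preferences.** A profile has $m$ alternatives and $n$ voters. In a *linear* profile, each voter $v$ ranks the alternatives, and $\mathrm{rk}_v(c)$ is the number of alternatives that $v$ prefers to $c$. A linear profile is *SC* if the voters can be ordered so that, for all alternatives $c,c'$, those who prefer $c$ to $c'$ are consecutive. It is *SP* if the alternatives can be ordered so that every top segment of every ranking is consecutive.

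In an *approval* profile, each voter approves a set of alternatives. It is *SC* if the voters can be ordered so that the approvers of each alternative are consecutive. It is *SP* if the alternatives can be ordered so that each approval set is consecutive. It is *VCI* if voters and alternatives can be given closed real intervals so that a voter approves an alternative exactly when their intervals meet.

**The Monroe rule.** Let $k\le\min(m,n)$. A *proportional $k$-assignment* $\sigma$ maps the voters onto $k$ *elected* alternatives, each of which represents $\lfloor n/k\rfloor$ or $\lceil n/k\rceil$ voters.

In a linear profile, the (Borda) misrepresentation of $v$ is $\mathrm{rk}_v(\sigma(v))$. In an approval profile, it is 0 if $v$ approves $\sigma(v)$, in which case $v$ is *happy*, and 1 otherwise. A proportional $k$-assignment is *perfect* if all voters are happy. Monroe-MW$^{+}$ and Monroe-MW$^{\max}$ ask for a proportional $k$-assignment minimizing the sum and the maximum of the misrepresentations, respectively. The prefixes Linear and Approval indicate the type of profile.

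**Proposition 1** ([6, Theorem 1]). *Approval-Monroe-MW$^{+}$ is solvable in polynomial time for SC approval profiles. In particular, a perfect assignment can be found in polynomial time if one exists.*

## 3 Monroe for linear and SC preferences

Section 3.1 gives the algorithm. The lower bound takes three steps. We prove that a problem about columns of varying height is NP-hard (Section 3.2), encode it in an approval profile (Section 3.3), and realize that profile by SC rankings with a gap of almost 2 (Section 3.4).

### 3.1 A 2-approximation

The following lemma is the ordinal form of a folklore fact on line arrangements: a line below some point of a segment is also below one of its endpoints.

**Lemma 1.** *If voter $v$ lies between voters $u$ and $u'$ in an SC order, then $\mathrm{rk}_v(c)\le \mathrm{rk}_u(c)+\mathrm{rk}_{u'}(c)$ for every alternative $c$.*

*Proof.* If $u$ and $u'$ both prefer $c$ to $c'$, then so does $v$. Thus every alternative that $v$ ranks above $c$ is ranked above $c$ by $u$ or by $u'$. ∎

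**Theorem 1.** *For SC profiles, Linear-Monroe-MW$^{\max}$ has a polynomial-time 2-approximation.*

*Proof.* Compute an SC order, which takes polynomial time (see [9]). For each $\beta\in\{0,\dots,m-1\}$, define an SC approval profile in which $c$ is approved by the smallest voter interval containing all $v$ with $\mathrm{rk}_v(c)\le\beta$. Using Proposition 1, find the least $\beta$ for which this profile has a perfect assignment, and return that assignment.

An optimal assignment is perfect when $\beta$ equals the optimal value, so the chosen $\beta$ is at most that value. By Lemma 1, every voter is assigned an alternative of rank at most $2\beta$. ∎

### 3.2 An auxiliary problem

**Definition 1** (Programs and runs). Consider columns $0,\dots,w$ with integer heights $h_0,\dots,h_w$, which may be negative. A *program* is a sequence of instructions of two kinds.

- $\mathsf{lower}(j)$, for $j\in[w-1]$, decreases $h_j$ by one.
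- $\mathsf{test}(j,\Delta)$, for $j\in[w]$, requires that $h_j-h_{j-1}\in\Delta$. Here $\Delta\subseteq\{-3,\dots,3\}$ is either a nonempty set of consecutive integers or a set $\{a,a+2\}$. In the latter case, the test is a *gate*.

An *execution* performs the instructions in order and passes every test. Before and after each instruction, it may raise any columns by arbitrary integer amounts. A *run* is an execution that starts and ends with all heights 0. The problem Leveling asks whether a given program has a run.

**Intuition.** We build programs from blocks that cannot decrease the total height. A run must then preserve the total height in every block, which turns inequalities into equalities. A similar area argument underlies the hardness of Tetris [3].

Call an execution *tight* if its initial and final total heights agree. Let $I,J\subseteq[w-1]$ be intervals of equal size, with $J$ immediately to the right of $I$. We write $(a\mid a')$ if all columns of $I$ have height $a$ and all columns of $J$ have height $a'$.

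**Lemma 2.** *There are programs $\mathsf{Split}(I,J)$ and $\mathsf{Merge}(I,J)$ of length $O(|I|)$ whose executions end with at least their initial total height. Their tight executions leave the columns outside $I\cup J$ unchanged and realize exactly the transitions*

$$\mathsf{Split}\colon (a\mid a)\to(a+b\mid a-b),\qquad \mathsf{Merge}\colon (a+b\mid a-b)\to(a\mid a),$$

*where $a\in\mathbb Z$ and $b\in\{0,1\}$.*

*Proof.* Call the last column of $I$ and the first column $j$ of $J$ *central*. The routine $\mathsf{gather}$ tests neighboring columns for equality within $I$ and within $J$, moving from the outer end to the center. Afterwards, each central column is at least as high as any column of its interval was before. The routine $\mathsf{spread}$ performs the same tests in reverse order. Afterwards, each column is at least as high as the central column of its interval was before. Define

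- $\mathsf{Split}$: $\mathsf{gather}$; $\mathsf{test}(j,\{0\})$; lower each column of $J$ once; $\mathsf{test}(j,\{-2,0\})$; $\mathsf{spread}$.
- $\mathsf{Merge}$: $\mathsf{gather}$; $\mathsf{test}(j,\{-2,0\})$; lower each column of $I$ once; $\mathsf{test}(j,\{0\})$; $\mathsf{spread}$.

In $\mathsf{Split}$, let $a$ be the common central height at the first central test. The initial heights were at most $(a\mid a)$. At the second central test, the central heights are at least $a$ and $a-1$. If they are equal, both are at least $a$. Otherwise they are at least $a+1$ and $a-1$. So the final heights are at least $(a+b\mid a-b)$ for some $b\in\{0,1\}$.

In $\mathsf{Merge}$, the central heights at the first central test are $a+b$ and $a-b$ for some $a\in\mathbb Z$ and $b\in\{0,1\}$. The initial heights were at most $(a+b\mid a-b)$. At the second central test, the common height is at least $\max(a+b-1,a-b)=a$. So the final heights are at least $(a\mid a)$.

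No other column is lowered. Hence the total height cannot decrease, and tightness forces equality in all these bounds.

Conversely, each stated transition is realized by raising one of the two intervals by one, just before the second central test. In $\mathsf{Split}$, raise $J$ if $b=0$ and $I$ if $b=1$. In $\mathsf{Merge}$, do the opposite. ∎

**Lemma 3.** *Leveling is NP-hard.*

*Proof.* Take a CNF formula with $\nu$ variables and let $w=10\nu+1$. Divide columns $1,\dots,10\nu$ into consecutive pairs. Each variable owns five consecutive pairs, denoted $Q_1,\dots,Q_5$.

Our program is a concatenation of splits, merges, and single tests. By Lemma 2, in any run each split and merge is tight, and no column is raised outside them. The program has three phases.

*Choosing truth values.* For each variable, perform $\mathsf{Split}(Q_1\cup Q_2,Q_3\cup Q_4)$, then $\mathsf{Split}(Q_1,Q_2)$ and $\mathsf{Split}(Q_3,Q_4)$. The five pairs now have heights

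$$(y+b,\ y-b,\ -y+b',\ -y-b',\ 0)$$

for freely chosen bits $y,b,b'$. Test the adjacent columns of $Q_2$ and $Q_3$ for equality. This requires $b+b'=2y$, that is, $b=b'=y$. The heights are therefore

$$(Y_1,\dots,Y_5)=(2y,\ 0,\ 0,\ -2y,\ 0).$$

We regard $y$ as the truth value of the variable.

*Checking clauses.* We do the following for each clause in turn. Apply $\mathsf{Split}$ to the two columns of every pair. Pair $Q_i$ of a variable then has heights $(Y_i+b_i\mid Y_i-b_i)$ for a fresh bit $b_i$.

Let $b_0$ be the bit $b_5$ of the preceding variable, with $b_0=0$ for the first variable, and let $Y_0=0$. The height difference at the left boundary of $Q_i$ is $Y_i-Y_{i-1}+b_{i-1}+b_i$. We test these differences as follows.

| $i$ | Difference | Allowed values |
|---|---|---|
| 1 | $2y+b_0+b_1$ | $1,3$, and also $2$ if the clause contains the variable positively |
| 2 | $-2y+b_1+b_2$ | $-1,1$ |
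| 3 | $b_2+b_3$ | $0,2$ |
| 4 | $-2y+b_3+b_4$ | $-1,1$ |
| 5 | $2y+b_4+b_5$ | $1,3$, and also $2$ if the clause contains the variable negatively |

We also perform $\mathsf{test}(w,\{1\})$, which requires $b_5=1$ for the last variable. Then we apply $\mathsf{Merge}$ to the two columns of every pair, which restores the heights $Y_i$.

For either value of $y$, rows 2–4 say exactly that $b_2=b_3=1-b_1$ and $b_4=b_1$. Taking $b_1=1-b_0$ and $b_5=b_0$ always passes rows 1 and 5. Thus any variable can pass its incoming bit on unchanged.

There are exactly two ways to go from $b_0=0$ to $b_5=1$. If $b_1=0$, then row 1 has value $2y$, so we need $y=1$ and a positive occurrence. If $b_1=1$, then row 5 has value $2y+2$, so we need $y=0$ and a negative occurrence. In each case the other row passes. Hence all tests can be passed if and only if the truth values satisfy the clause.

*Returning to zero.* For each variable, perform $\mathsf{Merge}(Q_1,Q_2)$ and $\mathsf{Merge}(Q_3,Q_4)$, which gives heights $(y,y,-y,-y,0)$. Then $\mathsf{Merge}(Q_1\cup Q_2,Q_3\cup Q_4)$ returns them to zero.

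The program thus has a run exactly when the formula is satisfiable. ∎

### 3.3 Encoding a program by approvals

Fix a program from Lemma 3, with $N$ instructions and tests $(j_1,\Delta_1),\dots,(j_T,\Delta_T)$. For $0\le s\le T$, let $\lambda^s_j$ count the instructions $\mathsf{lower}(j)$ that are preceded by exactly $s$ tests. Note that $\lambda^s_0=\lambda^s_w=0$. Recording the heights at each test, we see that a run exists exactly when there are integer vectors $h^0,\dots,h^{T+1}$ with

$$h^0=h^{T+1}=0,\qquad h^{s+1}\ge h^s-\lambda^s\ \ (0\le s\le T),\qquad h^s_{j_s}-h^s_{j_s-1}\in\Delta_s\ \ (s\in[T]).\tag{1}$$

Any such vectors satisfy $h^s_0=h^s_w=0$ and $|h^s_j|\le N$.

Let $K=2N+3$ and $L=4wK+1$. For $s\in[T]$ and $j\in[w]$, define $[\mathrm{lo}^s_j,\mathrm{hi}^s_j]$ as $[\min\Delta_s,\max\Delta_s]$ if $j=j_s$, and as $[-K,K]$ otherwise.

**Intuition.** Every elected alternative will represent $L$ voters. The voters live at *stations* $1,\dots,2T+1$. Station $2s$ performs test $s$, and the odd stations carry the heights from one test to the next. A height difference is encoded by how an alternative divides its voters between two neighboring stations. Every voter and alternative has a *level* in $[w]$. Assigning a voter of level at most $j$ to an alternative of level greater than $j$ corresponds to raising column $j$.

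**The alternatives.** For $i\in[2T]$ and $j\in[w]$, there is a *link* $e_{i,j}$ of level $j$, *attached* to stations $i$ and $i+1$. If test $s$ is a gate, there are also two *switches* $A_s,B_s$ of level $j_s$, attached to station $2s$.

**The voters.** An *ordinary* voter of level $j$ approves exactly the alternatives that are attached to the voter's station and have level at least $j$.

For $0\le s\le T$, the number of ordinary voters of level $j$ at station $2s+1$ is

$$(L-\mathrm{hi}^s_j)+(L+\mathrm{lo}^{s+1}_j)+\lambda^s_j-\lambda^s_{j-1},$$

where the first bracket is omitted for $s=0$ and the second for $s=T$. This number is positive.

For $s\in[T]$, station $2s$ has $\mathrm{hi}^s_j-\mathrm{lo}^s_j$ ordinary voters of level $j$, with one exception. If test $s$ is a gate and $j=j_s$, these two voters are replaced by the following $L+2$ voters of level $j$:

- $L-2$ ordinary voters;
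- two *left* voters, who approve $A_s$, $e_{2s-1,j}$, and all attached alternatives of level greater than $j$;
- two *right* voters, who approve $B_s$, $e_{2s,j}$, and all attached alternatives of level greater than $j$.

Let $k$ be $2Tw$ plus the number of gates. When we count the voters, the $\lambda$-terms cancel at each station, each pair $(s,j)\in[T]\times[w]$ contributes $2L$, and each gate contributes a further $L$. So $n=kL$.

**Lemma 4.** *This profile has a perfect assignment if and only if the program has a run.*

*Proof.* We begin with two identities used in both directions. Suppose that all links and exactly one switch per gate are elected, and give each of them $L$ *slots*. Place $p^s_j$ slots of $e_{2s-1,j}$ and $q^s_j$ slots of $e_{2s,j}$ at station $2s$. Place the other slots of each link at its odd station, and all slots of a switch at its station. For $s\in[T]$ and $0\le j\le w$, define

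$$\underline h^s_j=\sum_{j'=1}^{j}(\mathrm{lo}^s_{j'}+p^s_{j'}),\qquad \overline h^s_j=\sum_{j'=1}^{j}(\mathrm{hi}^s_{j'}-q^s_{j'}),$$

and set $\overline h^0=\underline h^{T+1}=0$.

Let $\varphi_{i,j}$ be the number of voters of level at most $j$ at station $i$, minus the number of slots of level at most $j$ placed there. At a gate, the $L$ additional voters cancel the $L$ slots of the elected switch. Substituting the voter counts gives

$$\varphi_{2s,j}=\overline h^s_j-\underline h^s_j,\qquad \varphi_{2s+1,j}=\underline h^{s+1}_j-\overline h^s_j+\lambda^s_j.\tag{2}$$

*From a run to an assignment.* Take vectors satisfying (1) and set

$$p^s_j=(h^s_j-h^s_{j-1})-\mathrm{lo}^s_j,\qquad q^s_j=\mathrm{hi}^s_j-(h^s_j-h^s_{j-1}).$$

These numbers lie in $[0,2K]\subseteq[0,L]$, and $\underline h^s=\overline h^s=h^s$.

At an odd station $i$, (1) and (2) give $\varphi_{i,j}\ge0$ for all $j$, and $\varphi_{i,w}=0$. Sort its voters and its slots by level and match them in order. Every voter receives a slot of at least the voter's own level, and is therefore happy.

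At an even station, we match within each level. Except at the level of a gate, there are exactly $p^s_j+q^s_j$ voters, all ordinary. At the level of a gate, $(p^s_j,q^s_j)$ is $(0,2)$ or $(2,0)$. In the first case, elect $A_s$, give it the ordinary and left voters, and give the right voters to $e_{2s,j}$. In the second, elect $B_s$, give it the ordinary and right voters, and give the left voters to $e_{2s-1,j}$. The resulting assignment is perfect.

*From an assignment to a run.* Take a perfect assignment. An odd station has $M\in\{w,2w\}$ attached links and at least $M(L-K)>(M-1)L$ voters, who approve nothing else. So all $M$ links are elected, and together they represent at most $MK\le2wK$ voters of other stations.

Every link is attached to an odd station. Hence all links are elected, and they represent at most $4wK<L$ voters of any even station. A station with a gate has more than $L$ voters, so at least one of its switches is elected. By the choice of $k$, exactly one is.

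Place each slot at the station of the voter who fills it, so that (2) applies. No voter approves an alternative of lower level. Therefore $\varphi_{i,j}$ counts the voters of level at most $j$ at station $i$ whose representative has level greater than $j$. In particular it is nonnegative, and

$$\underline h^s\le\overline h^s,\qquad \underline h^{s+1}\ge\overline h^s-\lambda^s.$$

Any integer vectors $h^s$ with $\underline h^s\le h^s\le\overline h^s$ for $s\in[T]$ thus satisfy the inequalities in (1). It remains to choose each $h^s$ so that test $s$ passes.

Fix $s$ and $j=j_s$, write $\varphi=\varphi_{2s,j}$, and drop the indices of $p,q,\mathrm{lo},\mathrm{hi}$. The attainable values of $h^s_j-h^s_{j-1}$ are all integers in the nonempty interval

$$[\,\underline h^s_j-\overline h^s_{j-1},\ \overline h^s_j-\underline h^s_{j-1}\,]=[\,\mathrm{hi}-q-\varphi,\ \mathrm{lo}+p+\varphi\,].$$

Its left end is at most $\mathrm{hi}$ and its right end is at least $\mathrm{lo}$. It therefore meets $[\mathrm{lo},\mathrm{hi}]$, which suffices unless the test is a gate.

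For a gate, $\mathrm{hi}=\mathrm{lo}+2$. If $A_s$ is elected, the two right voters are represented by $e_{2s,j}$ or by alternatives of higher level. Then $q+\varphi\ge2$, and the interval contains $\mathrm{lo}$. If $B_s$ is elected, the left voters likewise give $p+\varphi\ge2$, and the interval contains $\mathrm{hi}$. ∎

### 3.4 Creating the gap

We now add large groups of alternatives that separate approved from unapproved alternatives in the rankings. As in the reduction of Skowron et al. [17], additional voters use up the added alternatives.

**Theorem 2.** *For every constant $\varepsilon\in(0,1]$, it is NP-hard to approximate Linear-Monroe-MW$^{\max}$ within a factor of $2-\varepsilon$ for SC profiles. This holds even if $k$ divides $n$, the voters are points on a line in the plane, the alternatives are points in the plane, and voters rank by Euclidean distance.*

*Proof.* Start with the approval profile of Section 3.3. Call its voters and its $m_0$ alternatives *original*. Let $D=\lceil2m_0/\varepsilon\rceil$ and $\eta_j=5^{j-w}/10$ for $0\le j\le w+1$.

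*The profile.* Each alternative $c$ receives rational parameters $\mu_c$ and $\gamma_c\ge0$. A voter at position $x\in\mathbb R$ ranks by increasing *cost*

$$d_c(x)=(x-\mu_c)^2+\gamma_c,$$

and all voters break ties by one fixed order. The difference of two cost functions is affine in $x$, so the left-to-right order of the voters is SC.

The cost is the squared distance from $(x,0)$ to $(\mu_c,\sqrt{\gamma_c})$. Adding sufficiently small amounts to the $\gamma_c$, increasing along the tie-breaking order, yields the same rankings without ties.

For $0\le i\le2T+2$, add a set $P_i$ of $D$ new alternatives, called *blockers*. The parameters are as follows.

| Alternative | $\mu_c$ | $\gamma_c$ |
|---|---|---|
| blocker in $P_i$ | $i$ | $0$ |
| link $e_{i,j}$ | $i+1/2$ | $3/4-\eta_j$ |
| switch $A_s$ | $2s-1/4$ | $15/16-\eta_{j_s}$ |
| switch $B_s$ | $2s+1/4$ | $15/16-\eta_{j_s}$ |

Every original alternative has $\gamma_c\ge13/20$.

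Place an original voter of level $j$ at station $i$ at position $i+\xi$. Here $\xi=\eta_j/4$ for an ordinary voter, $\xi=-\eta_j/2$ for a left voter, and $\xi=\eta_j/2$ for a right voter. Thus $0<|\xi|\le1/20$.

For each $P_i$, add $LD$ new voters, called its *guards*. Place them at $i+1/4$, or at $i-1/4$ if $i=2T+2$. Increase the committee size by $(2T+3)D$, so that every elected alternative still represents $L$ voters. The construction takes polynomial time.

*Rankings of guards.* A guard of $P_i$ has cost $1/16$ for $P_i$, and cost $9/16<13/20$ for a neighboring set of blockers. So the guard ranks $P_i$ on top, and gives every original alternative rank at least $2D$.

*Rankings of original voters.* Consider a voter of level $j$ at $i+\xi$, and let $\tau=(1-|\xi|)^2$. We claim that an original alternative $c$ costs less than $\tau$ if the voter approves it, and more than $\tau$ otherwise.

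If $c$ is not attached to station $i$, then $|\mu_c-i|\ge3/4$. Its cost is at least $(7/10)^2+13/20>1>\tau$, as required.

If $c$ is attached to station $i$ and has level $j'$, then $\mu_c=i+\theta$ with $\theta\in\{\pm1/2,\pm1/4\}$, and $\gamma_c=1-\theta^2-\eta_{j'}$. Hence

$$d_c(i+\xi)-\tau=(2|\xi|-2\theta\xi)-\eta_{j'}.$$

The bracket lies in $[\,|\xi|,\frac32|\xi|\,]$ if $\theta$ and $\xi$ have the same sign, and in $[\,\frac52|\xi|,3|\xi|\,]$ otherwise.

- For an ordinary voter, the bracket lies strictly between $\eta_{j-1}$ and $\eta_j$. So the cost is below $\tau$ if $j'\ge j$, and above $\tau$ otherwise.
- For a left or right voter, the same holds when the signs agree. When they differ, the bracket lies strictly between $\eta_j$ and $\eta_{j+1}$. Then the cost is below $\tau$ if $j'>j$, and above $\tau$ otherwise.

These conditions are exactly the approval sets of Section 3.3, which proves the claim.

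Among the blockers, only those in $P_i$ cost less than $\tau$, and one of $P_{i-1},P_{i+1}$ costs exactly $\tau$. Consequently, an approved original alternative has rank less than $D+m_0$, whereas an unapproved one has rank at least $2D$.

*The gap.* If the approval profile has a perfect assignment, extend it by dividing the guards of each $P_i$ evenly among $P_i$. The maximum misrepresentation is less than $D+m_0$.

Conversely, suppose that a proportional assignment has maximum misrepresentation less than $2D$. All guards must be assigned to blockers. Since there are exactly $L$ guards per blocker, all blockers are elected and represent only guards. The original voters are therefore assigned to $k$ original alternatives, and each of them is happy. This is a perfect assignment.

Finally, $(2-\varepsilon)(D+m_0)<2D$. By Lemmas 3 and 4, a polynomial-time $(2-\varepsilon)$-approximation would decide satisfiability in polynomial time. ∎

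## 4 Monroe for approval and VCI preferences

### 4.1 Hardness

**Theorem 3.** *Deciding whether a VCI profile has a perfect assignment is NP-complete, even if the intervals are given. Hence Approval-Monroe-MW$^{+}$ and Approval-Monroe-MW$^{\max}$ are NP-hard for VCI profiles.*

*Proof.* Membership in NP is clear. By Lemmas 3 and 4, it suffices to give intervals for the profile of Section 3.3. Let $r_j=1/(j+2)$.

Represent $e_{i,j}$ by $[i+r_j,\ i+1-r_j]$, and represent $A_s$ and $B_s$ by the points $2s-r_{j_s}$ and $2s+r_{j_s}$. An ordinary, left, or right voter of level $j$ at station $i$ receives, respectively,

$$[i-r_j,\ i+r_j],\qquad[i-r_j,\ i+r_{j+1}],\qquad[i-r_{j+1},\ i+r_j].$$

Since $1/2>r_1>r_2>\cdots$, each voter's interval meets exactly the intervals of the approved alternatives. ∎

### 4.2 An approximation scheme

Theorem 3 excludes any multiplicative approximation of the misrepresentation unless P = NP. We therefore maximize the number of happy voters.

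We use local search, analyzed through a planar exchange graph. This method is due to Mustafa and Ray [15] and Chan and Har-Peled [4]. Chaplick et al. [5] adapted it to maximum coverage without capacities. To handle capacities, we obtain the exchange graph from a planar flow.

A *happy assignment* maps some of the voters to alternatives they approve. Its *load vector* $x$ records the number $x(c)$ of voters mapped to each $c$, and its *size* is $|x|=\sum_cx(c)$. A *transfer* is a vector of the form $\mathbf 1_c$, $-\mathbf 1_c$, or $\mathbf 1_c-\mathbf 1_{c'}$, where $\mathbf 1_c$ is the unit vector of $c$.

**Lemma 5.** *Let $x,x^*$ be load vectors of happy assignments in a VCI profile. Then $x^*-x$ is the sum of a multiset of transfers such that:*

1. *adding any submultiset to $x$ gives the load vector of a happy assignment, lying between $x$ and $x^*$ in each coordinate;*
2. *the graph that joins $c$ and $c'$ for each transfer $\mathbf 1_c-\mathbf 1_{c'}$ is planar.*

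*Proof.* Map a voter with interval $[a,b]$ to the point $(a,-b)$, and an alternative with interval $[a',b']$ to $(b',-a')$. The voter approves the alternative exactly when the first point is coordinatewise at most the second.

Form the axis-parallel grid through all these points, directed rightwards and upwards. Attach each voter as a pendant source and each alternative as a pendant sink at its grid point. This network is planar and acyclic. The load vectors of happy assignments are exactly the sink inflows of integral flows in which each voter sends at most one unit.

Let $F,F^*$ be such flows for $x,x^*$. Replace each arc $e$ by $|F^*(e)-F(e)|$ parallel copies, reversed if $F^*(e)<F(e)$. Every grid vertex now has equally many incoming and outgoing copies. Pair them by repeatedly removing an incoming and an outgoing copy that are adjacent in the remaining cyclic order. These pairs do not cross.

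Following the pairs decomposes the copies into noncrossing trails, each either closed or running between two pendant vertices. After a small perturbation at the grid vertices, the trails are simple curves that meet only at their ends.

Each trail with an end at an alternative defines a transfer, namely its effect on the loads, and these transfers sum to $x^*-x$. Adding any set of trails to $F$ gives a flow that lies between $F$ and $F^*$ on every arc, which proves the first property. The trails between two alternatives form a plane drawing, which proves the second. ∎

We also use two classical results. In the first, $N(Z)$ is the set of neighbors of $Z$ outside $Z$.

- **Planar divisions [10].** For every $\delta\in(0,1)$ there is an integer $\rho=O(\delta^{-2})$ such that the vertices of any $g$-vertex planar graph can be partitioned into sets $S,Z_1,Z_2,\dots$ with $N(Z_i)\subseteq S$, $|Z_i|+|N(Z_i)|\le\rho$, and $|S|+\sum_i|N(Z_i)|\le\delta g$.
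- **Steinitz lemma [12].** Vectors in $\mathbb R^2$ that have maximum norm at most $\rho$ and sum to zero can be ordered so that every partial sum has maximum norm at most $2\rho$.

A minimal nonempty zero-sum family has distinct nonempty partial sums. So a zero-sum family of integer vectors in $[-\rho,\rho]^2$ splits into zero-sum groups of at most $(4\rho+1)^2$ vectors each.

**Theorem 4.** *For every fixed $\varepsilon\in(0,1)$ and every VCI profile, one can compute in polynomial time a proportional $k$-assignment with at least $1-\varepsilon$ times the maximum number of happy voters.*

*Proof.* Let $L=\lfloor n/k\rfloor$ and $r=n-kL$. Define the *usage* of a load by $u(0)=(0,0)$, $u(1)=\dots=u(L)=(1,0)$, and $u(L+1)=(1,1)$.

Call a happy assignment *admissible* if all loads are at most $L+1$ and $u(x):=\sum_cu(x(c))\le(k,r)$. The happy voters of a proportional $k$-assignment form an admissible assignment. Conversely, every admissible assignment extends to a proportional $k$-assignment. It thus suffices to approximate the maximum size $\mathrm{OPT}$ of an admissible assignment.

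*The algorithm.* Let $\delta=\varepsilon/8$, take the corresponding $\rho$, and let $B=\rho(4\rho+1)^2$. Start with the empty assignment. While some larger admissible assignment differs from the current one in at most $B$ loads, move to it. Each step enumerates polynomially many load vectors and checks each by a flow computation. There are at most $n$ steps.

*Moves.* Let $x$ be the final load vector and $x^*$ an optimal one. Suppose that $|x|<(1-\varepsilon)\mathrm{OPT}$. Take the planar graph of Lemma 5 on the $g\le2\min(k,\mathrm{OPT})$ alternatives used by $x$ or $x^*$, and divide it into $S,Z_1,Z_2,\dots$ as above. We bundle transfers into *moves*, each with a *price* in $\mathbb Z^2$.

- For each $Z_i$, take all transfers involving $Z_i$. The price is $\sum_{c\in Z_i}\big(u(x^*(c))-u(x(c))\big)+|N(Z_i)|\cdot(1,1)$.
- For each $c\in S$, take all transfers $\pm\mathbf 1_c$. The price is $(1,1)$.

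No transfer belongs to two moves, and each move changes at most $\rho$ loads. The move of $Z_i$ sets the loads in $Z_i$ to those of $x^*$, and the usage of any member of $S$ can grow by at most $(1,1)$. Hence applying a set of moves increases the usage by at most their total price.

The *gain* of a move is its effect on the size. The only omitted transfers are between two members of $S$, so the gains sum to $\mathrm{OPT}-|x|$. With $E=2|S|+\sum_i|N(Z_i)|\le2\delta g$, the prices sum to at most $(k,r)-u(x)+(E,E)$.

Add the following formal moves, which contain no transfers:

- moves of gain 0 and price $(-1,0)$ or $(0,-1)$, with total price $u(x)-(k,r)$;
- $E$ *demotions*, each of price $(0,-1)$ and gain $-1$;
- $E$ *removals*, each of price $(-1,0)$ and gain $-\mathrm{OPT}/k$;
- moves of gain 0 and price $(1,0)$ or $(0,1)$, until the total price is zero.

We have $E(1+\mathrm{OPT}/k)\le8\delta\,\mathrm{OPT}=\varepsilon\,\mathrm{OPT}$, so the total gain is still positive. All prices lie in $[-\rho,\rho]^2$. Therefore some group of at most $(4\rho+1)^2$ moves has price zero and positive gain.

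*An improvement.* Apply the transfers of this group. If it contains $\alpha$ removals and $\alpha'$ demotions, the resulting usage is at most $(k+\alpha,r+\alpha')$.

Unassign at most $\alpha'$ voters so that at most $r$ loads equal $L+1$. Then keep only the $k$ alternatives of largest load, dropping at most $\alpha$ alternatives of positive load. The remaining assignment is admissible and so has size at most $\mathrm{OPT}$. Hence each dropped alternative had load at most $\mathrm{OPT}/k$.

These losses are covered by the negative gains of the group's demotions and removals. The new assignment is therefore larger than $x$. It differs from $x$ in at most $B$ loads, which contradicts termination. ∎

The objective is an integer of at most $n$, so Theorem 3 rules out a fully polynomial scheme unless P = NP.

## 5 Parameterized hardness

In Vector Subset Sum, we are given vectors $a_1,\dots,a_s,b\in\mathbb Z_{\ge0}^d$ in unary, and ask whether some subfamily of the $a_i$ sums to $b$. The following lower bounds are standard, and we include the short arguments.

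**Lemma 6.** *Vector Subset Sum is W[1]-hard with respect to $d$. Under ETH, instances $I$ cannot be solved in time $f(d)|I|^{o(d)}$ for any computable $f$.*

*Proof.* Take a Multicolored Clique instance with vertices $1,\dots,N$. Use a coordinate with target 1 for each color and each unordered pair of colors. Use a coordinate with target $N$ for each ordered pair of distinct colors.

A vertex $v$ of color $i$ has entry 1 at $i$ and entry $v$ at every $(i,j)$. An edge $uv$ with colors $i,j$ has entry 1 at $\{i,j\}$, entry $N-u$ at $(i,j)$, and entry $N-v$ at $(j,i)$. All other entries are zero. The solutions are exactly the multicolored cliques together with their edges.

For the second claim, the textbook reduction from 3-SAT to Subset Sum [7] produces $O(u)$ decimal numbers with $u$ digits, where $u$ is the number of variables plus clauses. No carries occur when these numbers are added. Cutting the digits into $d$ groups gives an equivalent vector instance of unary size $10^{\lceil u/d\rceil}u^{O(1)}$. If $d$ grows sufficiently slowly with $u$, an $f(d)|I|^{o(d)}$-time algorithm solves this instance in time $2^{o(u)}$. By the sparsification lemma, this contradicts ETH [8, Chapter 14]. ∎

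**Theorem 5.** *Approval-Monroe-MW$^{+}$, Approval-Monroe-MW$^{\max}$, and Linear-Monroe-MW$^{\max}$ are W[1]-hard with respect to $t$, even if we are given $t$ alternatives whose deletion makes the profile both SP and SC. Under ETH, none of them can be solved on such profiles in time $f(t)(n+m)^{o(t)}$ for any computable $f$.*

*Proof.* We reduce from Vector Subset Sum with $t=d+1$. Write $|a|$ for the sum of the entries of $a$, and let $\Sigma=\sum_i|a_i|$. We may assume $|b|\le\Sigma$. Put $b_0=\Sigma-|b|$, $L=\Sigma+2$, and $k=s+d+1$.

*Approval preferences.* The alternatives are $z_0,\dots,z_d$ and $x_i,y_i$ for $i\in[s]$. For $0\le j\le d$, there are $L-b_j$ voters who approve only $z_j$. For each $i\in[s]$, there are

- $L-|a_i|$ voters who approve $\{x_i,y_i\}$;
- $|a_i|$ voters who approve $\{y_i,z_0\}$;
- $a_{i,j}$ voters who approve $\{x_i,z_j\}$, for each $j\in[d]$.

There are $kL$ voters in total. A perfect assignment elects every $z_j$ and at least one of each pair $x_i,y_i$, hence exactly one. Both $x_i$ and $y_i$ have exactly $L$ approvers, so the elected one represents all its approvers.

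The assignment is thus determined by $U=\{i: y_i\text{ is elected}\}$. For $j\in[d]$, the load of $z_j$ is $L-b_j+\sum_{i\in U}a_{i,j}$. The load of $z_0$ is $L-b_0+\sum_{i\notin U}|a_i|$. All these loads equal $L$ exactly when $\sum_{i\in U}a_i=b$. So a perfect assignment exists exactly for yes-instances.

Now delete $z_0,\dots,z_d$. The profile becomes SP with axis $x_1,y_1,x_2,y_2,\dots$. It also becomes SC: for each $i$, list the voters with approval sets $\{x_i\}$, $\{x_i,y_i\}$, and $\{y_i\}$ in this order, and list the voters with empty sets last.

*Linear preferences.* Give each voter who approves only some $z_j$ a second approved alternative, private to that voter. Since $L\ge2$, no perfect assignment elects it. Every approval set now has size two.

Place all alternatives other than the $z_j$ at consecutive integers, with $x_i$ next to $y_i$. Place each voter at the average position of the one or two such alternatives that the voter approves. Each voter ranks these alternatives by distance, breaking ties to the left. This profile is SP and SC.

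Finally, insert an approved $z_j$, if any, at the top of each ranking, and all other $z_j$ at the bottom. An alternative now has rank at most 1 exactly when it is approved. Hence maximum misrepresentation at most 1 is achievable exactly for yes-instances.

Both reductions take polynomial time, so Lemma 6 gives the result. ∎

Chen et al. [6] solve the nearly SC approval case in time $(n+m)^{O(t+1)}$. Under ETH, this exponent is thus optimal up to a constant factor.

## 6 Conclusion and open questions

Unless P = NP, the best constant factor achievable in polynomial time for the egalitarian Borda–Monroe rule under SC preferences is exactly 2.

Three questions are left open here. First, our reductions use a quota $n/k$ that grows with the input. Are the SC and VCI problems solvable in polynomial time for every fixed quota? Second, does Theorem 4 extend to approval sets that are top segments of SC rankings? That would let us serve all but an $\varepsilon$-fraction of the voters within the optimal egalitarian bound. Third, does the utilitarian Borda misrepresentation admit a constant-factor approximation for SC rankings?
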